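# Learning the Tail Index with NGG Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale mixture over a normalized generalized gamma (NGG) process with a Pareto centering can have any tail index, and hyperpriors let the data update that index. What the updating converges to has been an open question. We find the limit for well-specified mixtures of generalized gamma kernels, including Erlang, half-normal and Weibull kernels. It equals $\kappa\alpha$, where $\alpha$ is the true index and the explicit factor $\kappa\le1$ depends on the behavior of the true mixing density near *zero*. A sharp threshold separates consistency from inconsistency. For generalized Pareto and Student-$t$ data, with the discount bounded away from zero, the posterior converges to exactly half the true index. We then show that one additional hyperparameter gives consistency on both sides of the threshold. The main tool is a prior mass estimate with an exact leading constant.

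## 1 Introduction

The tail index determines which moments of a distribution exist and how risk is extrapolated beyond the data. An accurate density estimate need not have an accurate tail index, so a model intended for heavy tails needs a separate guarantee.

Li, Lin and Dunson (2019) showed that many Bayesian mixtures cannot learn the tail index, because their priors give it a single value. They proved consistency for certain mixtures of Pareto kernels. They left open the posterior behavior of mixtures over the NGG process (Lijoi et al., 2007) with a polynomially decaying centering. Palacios Ramírez, de Carvalho and Gutiérrez (2025) addressed the prior side of this question: a centering with index $a$ and a discount $D$ produce a scale mixture with index $a/D$. They proposed learning the tail through hyperpriors on $a$ and $D$.

Existing posterior theory does not cover that proposal. Tokdar et al. (2024) obtain tail index consistency for a transformed logistic Gaussian process. Like Li et al., they use tests that require uniformly regular tails on a sieve. Franssen and van der Vaart (2022) study the posterior of the Pitman–Yor discount when the discrete measure is sampled directly, without a kernel.

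Our first contribution is the limit of the posterior of the tail index in NGG scale mixtures. The procedure is consistent if the true mixing density is not too thin near zero. Otherwise it converges to an explicit smaller value.

Our second contribution is the exact leading term of the log marginal likelihood in the regime where it has order $(\log n)^3$. Moment matching is a standard route to lower bounds on prior mass (Ghosal and van der Vaart, 2001; Scricciolo, 2014), and prior mass is known to govern the selection of hyperparameters (Rousseau and Szabó, 2017). Here, however, right and wrong values of $a/D$ give log prior masses of the same order. We therefore need upper and lower bounds with the same constant. The resulting formula also shows how to repair the prior.

Throughout, the tail index is understood in the logarithmic sense of Li et al.:
$$
\alpha(F)=\lim_{y\to\infty}\frac{-\log\{1-F(y)\}}{\log y}.
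$$
We do not use the stronger regular variation asserted by Palacios Ramírez et al. For the stable process, self-similarity gives $\{1-G(2\sigma)\}/\{1-G(\sigma)\}$ a nondegenerate limit law, so that assertion needs to be weakened to the logarithmic one.

Section 2 states the limit theorems, Section 3 gives examples and the repaired prior, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Posterior limits for NGG scale mixtures

### 2.1 On the posterior of the tail index

**The model.** Fix $p,\lambda,M>0$ and $\tau\ge0$, and let $K(y)=\lambda y^{p-1}e^{-y^\lambda}/\Gamma(p/\lambda)$ for $y>0$. Consider
$$
\begin{cases}
f(y)=\int_0^\infty \sigma^{-1}K(y/\sigma)\,dG(\sigma),\\
G\mid a,D\sim \mathrm{NGG}(M,\tau,D,G_0),\\
1-G_0(\sigma)=(1+\sigma)^{-a}.
\end{cases}\tag{1}
$$
Thus $G$ normalizes a completely random measure with intensity $MD\,\Gamma(1-D)^{-1}w^{-1-D}e^{-\tau w}\,dw\,G_0(d\sigma)$. Almost surely $\alpha(F)=a/D$, under the prior and hence under the posterior. We make two assumptions.

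**(P)** The parameters $a>0$ and $D\in(0,1)$ have independent proper priors. The prior of $D$ has support $[D_-,D_+]\subseteq[0,1]$ and satisfies $\Pi(D\le x)\le Cx^c$ for some $C,c>0$.

**(T)** The data $Y_1,\dots,Y_n$ are i.i.d. from a scale mixture of $K$ with a positive continuous mixing density. This density is $\sigma^{-\alpha-1+o(1)}$ as $\sigma\to\infty$ and $\sigma^{b-1+o(1)}$ as $\sigma\to0$, where $0<\alpha<\infty$ and $0<b\le\infty$.

Assumption (P) allows a fixed discount as well as a beta prior. In (T), the true tail index is $\alpha$, and $b=\infty$ means that the mixing density vanishes at zero faster than every power.

**The limit.** Put $r=\min(b,p)$ and
$$
U(D)=\min\Big\{D,\ \frac{1+(b-r)D}{2b-r},\ \frac1r\Big\},
$$
where the middle term is $D/2$ if $b=\infty$. For $D>0$, we have $U(D)=D$ exactly when $bD\le1$. Let $D_*$ be the point of $[D_-,D_+]$ nearest to $1/b$, and let $a_*=\alpha U(D_*)$.

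**Theorem 1 (Limit of the posterior tail index).** *Assume (1), (P) and (T). Suppose that $1/b\notin\{D_-,D_+\}$ and that $a_*$ is interior to the support of the prior of $a$. If $\tau>0$ and $bD_->1$, suppose also that this support is a compact subset of $(0,\infty)$. Then, for every $\epsilon>0$,*
$$
\Pi\{|\alpha(F)-\kappa\alpha|>\epsilon\mid Y_1,\dots,Y_n\}\to0\quad\text{in probability},
$$
*where*
$$
\kappa=
\begin{cases}
1,& bD_-<1,\\[4pt]
\displaystyle\min\Big\{\frac{b-r+1/D_-}{2b-r},\ \frac1{rD_-}\Big\}<1,& bD_->1.
\end{cases}
$$
*For $b=\infty$, the second line reads $\kappa=\min\{1/2,\,1/(pD_-)\}$.*

Three consequences deserve mention.

- A gamma prior on $a$ and a beta prior on $D$ give consistency for every $\alpha$ and every finite $b\ne1$.
- When the posterior is inconsistent, it always makes the tail too heavy. The limit does not depend on $M$ or $\tau$.
- The inconsistency is not caused by a poor fit. For $\tau=0$, the proof shows that the posterior of $f$ contracts in Hellinger distance at rate $n^{-1/2}(\log n)^{5/2}$.

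### 2.2 On the marginal likelihood

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and define
$$
\mathsf g(x)=1-\alpha x_+-bx_-,\qquad \mathsf f(x)=1-\alpha x_+-rx_-,\qquad \mathsf e=\tfrac12\mathsf f_+,\qquad \mathsf q=(\mathsf g-\mathsf e)_+ .
$$
Near the scale $n^x$, the sample has about $n^{\mathsf g(x)}$ latent scales and $n^{\mathsf f(x)}$ observations. The sampling noise there is $n^{\mathsf e(x)}$. The signal exceeds the noise on $\{\mathsf q>0\}$, an interval with endpoints $-1/(2b-r)$ and $1/\alpha$.

After $G$ is rescaled to have mass about $n$, its jump intensity near $n^x$ is proportional to $n^{\mathsf t(x)}$, where
$$
\mathsf t(x)=u-ax\quad(x>0),\qquad \mathsf t(x)=v+x\quad(x<0).
$$
The heights $u$ and $v$ are latent, and model (1) forces $u=v$. The jumps near $n^x$ have total mass about $n^{\mathsf t(x)/D}$, which must fit under either the signal or the noise. We therefore call $(u,v,a,D)$ *feasible* if $\mathsf t\le D\max(\mathsf g,\mathsf e)$ for all $x\neq0$. Checking the corners of these piecewise linear functions shows that feasibility is equivalent to
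$$
u\le\min(D,a/\alpha),\qquad v\le U(D).\tag{2}
$$
Define the cost of a feasible point by
$$
\mathcal I(u,v,a,D)=\frac{\lambda}{\pi^2}\int_{\{\mathsf q>0\}}\mathsf q\,(\mathsf q+D\mathsf g-\mathsf t)\,dx .
$$
Let $Z_n$ be the marginal likelihood divided by the likelihood of the true density.

**Theorem 2 (Marginal likelihood).** *Under the assumptions of Theorem 1, the following limits hold in probability.*

*a) If $\tau=0$ or $bD_-<1$, and if $D_*<1$, then*
$$
-\frac{\log Z_n}{(\log n)^3}\to \mathcal I_*:=\mathcal I\big(U(D_*),U(D_*),a_*,D_*\big).
$$

*b) If $\tau>0$ and $bD_->1$, then $\log(-\log Z_n)/\log n\to\gamma$, where $\gamma/(1-\gamma)=D_--U(D_-)$.*

The cost explains the form of Theorem 1. It decreases as $\mathsf t$ increases, so the posterior raises $\mathsf t$ as far as (2) permits. Small scales stop the common height $u=v$ at $U(D)$. The slope then settles at $a=\alpha U(D)$, which equals the correct value $\alpha D$ only when $U(D)=D$. In case b), a separate argument leads to the same limit.

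## 3 Consequences and extensions

### 3.1 Two examples

**Example 1 (Half the true index).** The generalized Pareto distribution with tail index $\alpha$ is a mixture of exponentials with an inverse gamma scale. Here $p=1$ and $b=\infty$, so for any $D_->0$ the posterior tail index converges to $\alpha/2$. For the stable process, Theorem 2 gives
$$
-\log Z_n\sim\frac{1+D_-}{12\pi^2\alpha}(\log n)^3 .
$$
The same halving occurs for Student-$t$ data fitted by a scale mixture of centered normals, since the signs are ancillary. Given data from $t_3$, the posterior becomes certain that the variance is infinite.

**Example 2 (The transition).** Take an exponential kernel and a normalized inverse Gaussian process, so that $D=1/2$. Let the true mixing density be proportional to $\sigma^{b-1}(1+\sigma)^{-\alpha-b}$. The posterior tail index converges to $\alpha$ if $b<2$, and to $\alpha(b+1)/(2b-1)$ if $b>2$.

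### 3.2 A consistent NGG scale mixture

The bias comes from the constraint $u=v$. We remove it by making the centering mass at small scales unknown:
$$
G_0(d\sigma)=\big\{\omega\,1_{(0,1]}(\sigma)+(1-\omega)\,a\sigma^{-a-1}1_{(1,\infty)}(\sigma)\big\}\,d\sigma,\qquad \omega\sim\mathrm{Unif}(0,1),\tag{3}
$$
with $\omega$ independent of $(a,D)$. The splitting point is fixed, and no part of the prior depends on $n$.

**Theorem 3 (Consistency for every $b$).** *Replace the centering in (1) by (3). Assume (P), with $0<D_-\le D_+<1$ and a prior on $a$ of full support. Then, for every $M>0$, every $\tau\ge0$, every distribution satisfying (T), and every $\epsilon>0$,*
$$
\Pi\{|\alpha(F)-\alpha|>\epsilon\mid Y_1,\dots,Y_n\}\to0\quad\text{in probability}.
$$

## 4 Concluding remarks

Mixtures of light-tailed kernels over an NGG process can learn a polynomial tail. With the Pareto centering in (1), whether they do depends on the smallest scales in the data. The centering in (3) removes this dependence.

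Our results assume a correctly specified scale mixture and proper hyperpriors, and they give no rate for the tail index. The small constant in Example 1 suggests that the limits may be approached slowly. Theorem 1 also omits the boundary cases $1/b\in\{D_-,D_+\}$. The most interesting is $b=\infty$ with $D_-=0$. There the cost is minimized at $a=D=0$, and the ratio $a/D$ depends on terms smaller than those computed here.

## Appendix

### A.1 Technical details and auxiliary lemmata

Write $L=\log n$ and $h=\pi/(2\lambda)$, and let $|\nu|$ be the total mass of a measure $\nu$. Positive constants $c,C$ may change between occurrences. "With high probability" means with sampling probability tending to one.

**Logarithmic scale.** From now on we work with $X_i=\log Y_i$ and $\theta=\log\sigma$. Mixtures become convolutions $k*G$, where
$$
k(z)=\lambda\exp(pz-e^{\lambda z})/\Gamma(p/\lambda).
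$$
Let $g_*$ be the true mixing density, $f_*=k*g_*$, and $\nu_*=ng_*\,d\theta$. Let $g_0$ be the centering density, which under (1) is $g_a(\theta)=ae^\theta(1+e^\theta)^{-a-1}$.

For every $\epsilon>0$,
$$
|\log\{ng_*(z)\}-L\mathsf g(z/L)|\le C_\epsilon+\epsilon|z|,\qquad |\log\{nf_*(z)\}-L\mathsf f(z/L)|\le C_\epsilon+\epsilon|z|.\tag{4}
$$
The first bound is (T). When $b=\infty$, it is replaced on $z<0$ by decay faster than every exponential. For the second, the upper estimate uses $\int e^{sz}k(z)\,dz<\infty$ for $s>-p$. The lower estimate follows by restricting the convolution to $[z,z+1]$ or to $[0,1]$.

**Stable measures.** A stable measure with *control* $t(\theta)$ is a random measure $\nu=\sum w_i\delta_{\theta_i}$ whose atoms have Poisson intensity
$$
D\,\Gamma(1-D)^{-1}w^{-1-D}t(\theta)\,dw\,d\theta .
$$
Denote its law by $P_t$. Controls add under independent sums, and $\chi\nu$ has control $\chi^Dt$ for a function $\chi\ge0$. Put $t(A)=\int_At$. The identity $Ee^{-s\nu(A)}=e^{-t(A)s^D}$ and Markov's inequality give, for $W,J>0$,
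$$
P_t\{\nu(A)\ge W\}\le2t(A)W^{-D},\qquad P_t\{\nu(A)\le W\}\le\exp\{J-t(A)(J/W)^D\}.\tag{5}
$$

The NGG process is $G=\mu/|\mu|$, where $\mu$ has the bounded density $\exp(M\tau^D-\tau M^{1/D}|\mu|)$ with respect to $P_{g_0}$. By (5) and Borel–Cantelli along the integers, $\log\mu[\theta,\infty)\sim-a\theta/D$ almost surely. Since $k$ has a doubly exponential right tail, $\alpha(F)=a/D$.

We use the latent scale of James et al. (2009). Take an independent $\Gamma_n\sim\mathrm{Gamma}(n,1)$, and set $\nu=\Gamma_nG$ and $T=(\Gamma_n/|\mu|)^D$. Given the hyperparameters, $(\nu,T)$ has law
$$
\frac{|\nu|^ne^{-|\nu|}}{\Gamma(n)}\,\exp\{M\tau^D-\tau(M/T)^{1/D}|\nu|\}\,P_{Tg_0}(d\nu)\,\frac{dT}{DT}.\tag{6}
$$
The first factor is at most $n$. The event $\mathcal E_n=\{|\sqrt{|\nu|}-\sqrt n|\le L\}$ depends only on $\Gamma_n$, so its prior and posterior probabilities tend to one.

Finally, put
$$
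R_n(G)=\prod_{i}\frac{k*G}{f_*}(X_i),\qquad d(G)=\|\sqrt{k*G}-\sqrt{f_*}\|_2,\qquad H(\nu)=\|\sqrt{k*\nu}-\sqrt{nf_*}\|_2 .
$$
For $G=\nu/|\nu|$, we have $|\sqrt{|\nu|}-\sqrt n|\le H(\nu)$ and $\sqrt n\,d(G)\le2H(\nu)$. On $\mathcal E_n$, also $H(\nu)\le\sqrt n\,d(G)+L$.

The first lemma collects standard arguments. Part a) follows the bracketing method of Wong and Shen (1995).

**Lemma 1.** *a) There is a constant $B_0$ such that, with high probability, all $X_i$ lie in $\Omega_0=[-B_0L,B_0L]$ and $R_n(G)\le\exp\{L^4-nd^2(G)\}$ for all $G$.*

*b) With high probability, $Z_n\ge\frac12\Pi(nd^2\le4/L^2)$.*

*c) For any events $A_n$ in the parameter space, $\int_{A_n}R_n\,d\Pi=O_P\{\Pi(A_n)\}$.*

*Proof.* a) The first claim follows from (4). The functions $k*G$ are analytic and uniformly bounded on $|\Im z|\le h/2$. Take Taylor expansions of degree $O(L)$ on $O(L)$ intervals and round the coefficients. This yields $e^{O(L^3)}$ functions $\bar f_j$ on $\Omega_0$ such that each $G$ satisfies $k*G\le\bar f_j\le k*G+n^{-4}$ there for some $j$.

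Let $A_j=\int_{\Omega_0}(\bar f_jf_*)^{1/2}$. By Markov's inequality and a union bound, with high probability $\prod_i(\bar f_j/f_*)(X_i)\le e^{L^4-1}A_j^{2n}$ for all $j$. The claim follows from $A_j\le1-d^2(G)/2+o(1/n)$.

b) On the stated set, the $n$-fold product densities are within $4/L$ of the true one in $L^1$. So is their prior average. Hence the average of $R_n$ over the set tends to one in probability.

c) The integral has expectation $\Pi(A_n)$. ∎

For $0\le\gamma<1$, put $\mathsf e_\gamma=\max\{(\mathsf f+\gamma)/2,\gamma\}$, so that $\mathsf e_0=\mathsf e$. Let $\varphi$ be the standard normal density.

**Lemma 2.** *The following hold uniformly for bounded $x,x_j$ and for $\xi=O(L)$.*

*a) If $H^2(\nu)\le n^{\gamma+o(1)}$, then*
$$
\Big|\int\varphi(\theta-xL)e^{\mathrm i\xi\theta}\,d(\nu-\nu_*)\Big|\le e^{h|\xi|}n^{\mathsf e_\gamma(x)+o(1)}.
$$

*b) If $\delta\ge0$ and $|\Delta(z)|\le C\sum_jn^{\mathsf e_\gamma(x_j)-\delta}k(z-x_jL)$, with $O(L)$ terms, then*
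$$
\int\min\{|\Delta|,\Delta^2/(nf_*)\}\le n^{\gamma-\delta+o(1)}.
$$

*Proof.* a) The characteristic function of $k$ is $\hat k(s)=\Gamma\{(p+\mathrm is)/\lambda\}/\Gamma(p/\lambda)$. Its reciprocal is entire. By Stirling's formula, the reciprocal is bounded by $C(1+|s|)^Ce^{h|\Re s|}$ on each horizontal strip. Set
$$
\phi(z)=\frac1{2\pi}\int e^{\mathrm isz-(s-\xi)^2/2}\,\hat k(s)^{-1}\,ds .
$$
Then $\int\phi(z)k(z-\theta)\,dz=\varphi(\theta)e^{\mathrm i\xi\theta}$. Shifting the contour gives $|\phi(z)|\le n^{o(1)}e^{h|\xi|-A|z|}$ for any fixed $A$. By Cauchy–Schwarz, the quantity to be bounded is at most
$$
2H(\nu)\,\|\phi(\cdot-xL)\sqrt{nf_*}\|_2+H^2(\nu)\,\|\phi\|_\infty .
$$
Now take $A$ large and apply (4).

b) Splitting the sum costs a factor $O(L^2)$, so consider one term, centered at $y=xL$. If $\mathsf e_\gamma(x)=\gamma$, use its $L^1$ norm. Otherwise $2\mathsf e_\gamma(x)=\mathsf f(x)+\gamma$, and (4) gives
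$$
\frac{n^{\mathsf f(x)}}{nf_*(y+z)}\le C_\epsilon\exp(\alpha z_++rz_-+\epsilon|z|+\epsilon|y|).
$$
For small $\epsilon$ this is integrable against $k^2(z)$, because $r\le p$. Let $\epsilon\downarrow0$. ∎

**Lemma 3 (Infeasible controls).** *Let $D_n\to D\in[0,1]$ and $x\ne0$. Suppose $t_n=n^{\mathsf t(x)+o(1)}$ on $[xL,xL+1]$, where*
$$
\mathsf t(x)>(1-D)\gamma+D\max\{\mathsf g(x),\mathsf e_\gamma(x)\}.\tag{7}
$$
*Then $P_{t_n}\{H^2\le n^{\gamma+o(1)}\}\le\exp(-n^{\gamma+c})$ for some $c>0$ and all large $n$.*

*Proof.* On this event, Lemma 2a with $\xi=0$ gives $\nu[xL,xL+1]\le n^{\max\{\mathsf g(x),\mathsf e_\gamma(x)\}+o(1)}$. Apply (5) with $J=n^\gamma$. ∎

The substitution $x\mapsto(1-\gamma)x$ shows that (7) fails for every $x\neq0$ exactly when
$$
\Big(\frac{u-\gamma}{1-\gamma},\ \frac{v-\gamma}{1-\gamma},\ a,\ D\Big)\quad\text{is feasible.}\tag{8}
$$

The next two lemmata change variables from atoms to moments, a device going back to Karlin and Shapley (1953).

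**Lemma 4 (Upper bound on prior mass).** *Let $D_n\to D\in[0,1]$ with $D_n\ge e^{-L^4}$. Let $\mathcal K\subset\{\mathsf q>0\}\setminus\{0\}$ be a finite union of compact intervals. Let $\mathsf s\ge0$ be continuous on $\mathcal K$, and positive if $D=1$. If $t_n(xL)\le n^{D\mathsf g(x)-\mathsf s(x)+o(1)}$ uniformly on $\mathcal K$, then*
$$
P_{t_n}(H\le L^3)\le D_n\exp\Big[-L^3\Big\{\frac1{2\pi h}\int_{\mathcal K}\mathsf q(\mathsf q+\mathsf s)\,dx+o(1)\Big\}\Big].
$$

*Proof.* Fix $\delta>0$ with $6\delta<\min_{\mathcal K}\mathsf q$.

*Step 1: localization.* Let $I$ be an interval of length $\ell=L^{3/4}$ with midpoint $xL$. Extend it by $L^{2/3}$ on each side to an interval $I^+$, and suppose $I^+\subset L\mathcal K$. All exponents below are evaluated at $x$. Put $\chi=1_I*\varphi$ and
$$
\tilde\nu=n^{-\mathsf g}\chi\nu|_{I^+},\qquad \tilde\nu_*=n^{-\mathsf g}\chi\nu_*|_{I^+},\qquad N=\Big\lfloor\frac{\ell L(\mathsf q-2\delta)}{2\pi h}\Big\rfloor .
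$$
The measure $\tilde\nu$ is stable with control at most $n^{-\mathsf s+o(1)}$. The measure $\tilde\nu_*$ has mass $n^{o(1)}$ and density at least $n^{-o(1)}$ on $I$.

If $H\le L^3$, then $|\nu|\le2n$. Also, $\chi\le\exp(-L^{4/3}/2)$ outside $I^+$. Integrating Lemma 2a over centers in $I$ therefore shows that $H\le L^3$ implies
$$
\Big|\int e^{\mathrm i\pi j\theta/\ell}\,d(\tilde\nu-\tilde\nu_*)\Big|\le n^{-\mathsf q+\delta}e^{\pi hj/\ell},\qquad 0\le j\le2N.\tag{9}
$$
Call the event (9) $E_I$. It depends only on $\nu|_{I^+}$, and every right-hand side is at most $n^{-\delta}$.

*Step 2: the event forces $N$ well-spread atoms.* Let $S$ be the total mass of the atoms of $\tilde\nu$ with weight at most $n^{-\delta}$. Campbell's formula gives
$$
ES\le n^{-\mathsf s-\delta(1-D)+o(1)},\qquad \log E\exp(n^\delta S)\le2n^\delta ES .
$$
Hence $S\le2ES+L^5n^{-\delta}\le n^{-c}$, except with probability $e^{-L^5}$.

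Put $z=e^{2\pi\mathrm i\theta/\ell}$. The Toeplitz matrix $(\int z^{j-j'}d\tilde\nu_*)_{0\le j,j'<N}$ has least eigenvalue at least $n^{-o(1)}$. On $E_I\cap\{S\le n^{-c}\}$, the matrix formed from the atoms of $\tilde\nu$ heavier than $n^{-\delta}$ differs from it by at most $N(n^{-\delta}+n^{-c})$ in norm. The determinant of this second matrix is therefore at least $n^{-o(N)}$.

By Cauchy–Binet, that determinant is the sum of $|V|^2\prod w_i$ over sets of $N$ heavy atoms, where $V=\prod_{i<i'}(z_i-z_{i'})$. Since $|\tilde\nu|\le n^{o(1)}$, there are at most $n^{\delta+o(1)}$ heavy atoms. So one set has $|V|^2\prod w_i\ge n^{-N(\delta+o(1))}$. As each $w_i\le n^{o(1)}$, for large $n$ this set satisfies
$$
\min_i w_i>n^{-\delta},\qquad(\pi/\ell)^N|V|^4\prod_iw_i\ge n^{-3\delta N}.\tag{10}
$$

*Step 3: a volume bound.* Consider the map into $\mathbb C^N$ given by
$$
\Psi(w,\theta)=\Big(\sum_{i=1}^Nw_ie^{\mathrm i\pi(2j-1)\theta_i/\ell}\Big)_{j=1}^N .
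$$
Adjoining the complex conjugates gives a confluent Vandermonde determinant. The absolute real Jacobian of $\Psi$ is thus $(\pi/\ell)^N|V|^4\prod w_i$.

The value of $\Psi$ determines $2N$ consecutive moments of the complex measure $\sum w_ie^{-\mathrm i\pi\theta_i/\ell}\delta_{z_i}$. These determine a measure with at most $N$ atoms. Each $z_i$ has at most two preimages in $I^+$, so $\Psi$ is at most $2^NN!$-to-one on the set (10).

Once all other atoms are fixed, the odd indices in (9) confine $\Psi$ to a polydisc of volume
$$
\pi^Nn^{-2N(\mathsf q-\delta)}e^{2\pi hN^2/\ell}\le\pi^Nn^{-N\mathsf q}.
$$
The Poisson intensity at each of the $N$ atoms is at most $D_nn^{-\mathsf s+2\delta+o(1)}$.

The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) expresses the expected number of sets satisfying (10), on $E_I$, as $1/N!$ times an integral over $N$ added atoms against their intensities. Changing variables by $\Psi$ in that integral gives
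$$
P(E_I)\le e^{-L^5}+\big\{2\pi D_n\,n^{-\mathsf q-\mathsf s+5\delta+o(1)}\big\}^N\le D_nn^{-N(\mathsf q+\mathsf s-6\delta)} .
$$
The last inequality uses $D_n\ge e^{-L^4}$ and $NL=O(L^{11/4})$.

Finally, pack $L\mathcal K$ with disjoint intervals $I^+$. The events $E_I$ are independent. Multiply their bounds, pass to the Riemann integral, and let $\delta\downarrow0$. ∎

The lower bound uses Gaussian quadrature in the following form (Karlin and Studden, 1966). Suppose a linear functional on polynomials of degree less than $2N$ is positive at every nonzero polynomial that is nonnegative on $[-1,1]$. Then it is integration against a positive measure with $N$ atoms in $(-1,1)$.

Ordinary polynomials in $\theta$ would lose a constant factor. We avoid the loss with the sine map of Kosloff and Tal-Ezer (1993); see also Hale and Trefethen (2008).

**Lemma 5 (Approximation on one interval).** *Fix $\ell\ge1$ and a compact range of $D$ in $(0,1)$, and put $\log\varrho=\pi h/(\ell+3h)$. There are constants $C,c_1$ with the following property.*

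*Let $I$ have length $\ell$ and midpoint $y$. Let $\eta$ be a measure on $I$ with $\eta\ge A_-\,d\theta$ and $|\eta|\le\ell A_+$. Let $N\ge1$, and let $\nu$ be stable on $I$ with control satisfying $0<t_-\le t\le\{A_-/(CN^2)\}^D$. Then, with probability at least*
$$
\big\{t_-A_+^{-D}(A_-/A_+)^2\varrho^{-2N}(CN)^{-10}\big\}^N,
$$
*we have $|k*(\nu-\eta)(z)|\le CA_+\varrho^{-2N}k(z-y-c_1)$ for all $z$.*

*Proof.* Take $y=0$.

*Step 1: reduction to moments.* Put $\ell'=\ell+2h$, $c_0=\cos(\pi h/\ell')$ and $s(\theta)=\sin(\pi\theta/\ell')/c_0$. Then $s$ maps $I$ diffeomorphically onto $[-1,1]$.

We have $c_0\cosh(\log\varrho)<1$, since $\cos w\cosh w<1$ on $(0,\pi/2]$. So the inverse of $s$ is analytic on the closed ellipse with foci $\pm1$ and semiaxis sum $\varrho$. On that ellipse,
$$
|\Re\theta|\le\ell'/2,\qquad|\Im\theta|\le(\ell'/\pi)\log\varrho<h,
$$
and hence $|k(z-\theta)|\le Ck(z-c_1)$. Let $\psi_j$ be the $j$th Chebyshev polynomial evaluated at $s(\theta)$. Cauchy's estimate gives
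$$
k(z-\theta)=\sum_j\beta_j(z)\psi_j(\theta),\qquad|\beta_j(z)|\le C\varrho^{-j}k(z-c_1).
$$
It therefore suffices to have, for a small constant $c_2$,
$$
\Big|\int\psi_j\,d(\nu-\eta)\Big|\le\epsilon_j:=c_2A_-N^{-3}\varrho^{j-2N},\qquad0\le j<2N.\tag{11}
$$

*Step 2: matching the moments.* Put $W=2\ell A_+$ and $\iota=t_-D\,\Gamma(1-D)^{-1}W^{-1-D}$. Write $\nu=\nu_1+\nu_2$ as an independent sum, where the atoms of $\nu_2$ have constant intensity $\iota$ on $(0,W]\times I$. Their expected number is at most $\ell$. By (5), if $C$ is large, then $|\nu_1|\le c_2A_-/N^2$ with probability at least $1/2$. Condition on such a $\nu_1$.

For any numbers $e_j$ with $|e_j|\le\epsilon_j$, define a linear functional by $\mathcal L(\psi_j)=\int\psi_j\,d(\eta-\nu_1)+e_j$. Let $Q$ be a polynomial of degree less than $2N$, nonnegative on $[-1,1]$ and with maximum one there. Markov's inequality $|Q'|\le4N^2$ gives $\int Q\circ s\,d\eta\ge cA_-/N^2$. The Chebyshev coefficients of $Q$ are at most $2$ in absolute value. Thus
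$$
\mathcal L(Q\circ s)\ge(c-5c_2)A_-/N^2>0
$$
for small $c_2$. By Gaussian quadrature, $\mathcal L$ is represented by $N$ atoms in $(0,W]\times I$.

*Step 3: the probability.* By Hadamard's inequality, the map $(w,\theta)\mapsto(\sum_iw_i\psi_j(\theta_i))_{j<2N}$ has absolute Jacobian at most $(CWN^3)^N$. By Step 2, its image contains the whole box of moments of $\nu_2$ for which (11) holds. So the conditional probability that $\nu_2$ has exactly $N$ atoms and (11) holds is at least
$$
e^{-\ell}\,\frac{\iota^N}{N!}\,\frac{\prod_j2\epsilon_j}{(CWN^3)^N}.
$$
Substituting $\iota$ and $\epsilon_j$ proves the claim. ∎

For fixed $\ell$, call the intervals $[j\ell,(j+1)\ell]$, $j\in\mathbb Z$, *windows*. Let $\Omega$ be the union of the windows meeting $[-BL,BL]$, where $B$ is a sufficiently large constant.

**Lemma 6 (Lower bound on prior mass).** *Suppose that, up to bounded factors, $t_n(\theta)$ equals $n^{u_n}e^{-a_n\theta}$ for $\theta>0$ and $n^{v_n}e^\theta$ for $\theta<0$. Let $(u_n,v_n,a_n,D_n)\to(u,v,a,D)$, with $a>0$ and $0<D<1$. Assume both of the following:*

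1. *Either $u<\min(D,a/\alpha)$, or else $a>\alpha D$ and $n^{u_n}\le C(nL^{-5/2})^{D_n}$.*
2. *Either $v<U(D)$, or else $bD<1$ and $n^{v_n}\le C(nL^{-5/2})^{D_n}$.*

*Then $P_{t_n}(H\le1/L)\ge\exp[-L^3\{\mathcal I(u,v,a,D)+o(1)\}]$.*

*Proof.* Fix $\ell$ and a small $\delta>0$. For large $B$, we have $\nu_*(\Omega^c)\le1/n$, and by (5) also $\nu(\Omega^c)\le1/n$ with probability at least $1/2$.

On a window with midpoint $xL$, let $\eta$ have density $ng_*+n^{\mathsf e(x)-\delta}$, with infimum $A_-$ and supremum $A_+$. Take
$$
N=\Big\lceil\frac{\log(A_+n^{\delta-\mathsf e(x)})}{2\log\varrho}\Big\rceil=O(L).
$$
We claim that $\sup t_n^{1/D_n}\le CL^{-5/2}A_-$ on each window. Under the first alternatives, feasibility holds with a margin, and the claim follows from (4) for small $\delta$. Under the second alternatives, it follows because $e^{-a_n\theta/D_n}$, respectively $e^{\theta/D_n}$, is at most $Cg_*(\theta)$ on its half-line. So Lemma 5 applies.

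If its conclusion holds on every window, then Lemma 2b gives $H^2\le n^{-\delta+o(1)}$. Here we use $(\sqrt s-\sqrt{s'})^2\le\min\{|s-s'|,(s-s')^2/s'\}$.

It remains to multiply the probabilities. Put $\mathsf q_\delta=(\mathsf g-\mathsf e+\delta)_+$. For a window with $|x|\ge\delta$, we have $A_+/A_-=n^{o(1)}$, and minus the log probability is at most
$$
\frac{L^2}{2\log\varrho}\big\{\mathsf q_\delta(\mathsf q_\delta+D\mathsf g-\mathsf t)+o(1)\big\},
$$
where the product is zero if $\mathsf q_\delta=0$. The remaining windows contribute $O(\delta L^3)$ in total. There are $L/\ell$ windows per unit of $x$. Let $n\to\infty$, then $\delta\downarrow0$, and finally $\ell\to\infty$, noting that $2\ell\log\varrho\to2\pi h=\pi^2/\lambda$. ∎

The last lemma is a cruder estimate for the case $\tau>0$, $bD_->1$.

**Lemma 7.** *Let $D$ range over a compact subset of $(0,1)$, let $4\le J\le n$ be an integer, and let $\zeta$ be a measure with $|\zeta|\le n^2$. Suppose that $t\ge n^{-O(1)}$ on $\Omega$, that $t(\Omega^c)\le n^{-2}$, and that on each window $I\subset\Omega$,*
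$$
\zeta+J\,d\theta\ \ge\ JL^3\big(\sup_It/J\big)^{1/D}\,d\theta.\tag{12}
$$
*Then, with $P_t$-probability at least $e^{-CJL^3}$, we have $k*\nu\ge k*\zeta$ on $\Omega_0$ and $|\nu|\le|\zeta|+CJL$.*

*Proof.* Write $\nu|_\Omega$ as a sum of $J$ independent stable measures with control $t/J$. Apply Lemma 5 to each of them on each window, with $\eta=\zeta/J+d\theta$ and $N$ a large multiple of $L$. With probability at least $e^{-CJL^3}$, the function $k*\{(\nu-\zeta-J\,d\theta)|_\Omega\}$ then has supremum norm and $L^1$ norm at most one.

On $\Omega_0$, the added Lebesgue term contributes at least $J/2\ge2$, while $\zeta|_{\Omega^c}$ contributes at most one if $B$ is large. Finally, $\nu(\Omega^c)\le1$ with probability at least $1/2$. ∎

### A.2 Proofs of main results

**Proof of Theorems 1 and 2 when $\tau=0$ or $bD_-<1$.**

*Step 1: the minimizer.* Fix $D$. By (2), among feasible points with $u=v$, the function
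$$
\mathsf t_D(x)=U(D)(1-\alpha x_+)-x_-
$$
is pointwise largest on $(-\infty,1/\alpha]$. So $u=U(D)$, $a=\alpha U(D)$ is the unique minimizer of $\mathcal I$ for this $D$.

The function $D\mapsto\int_{\{\mathsf q>0\}}\mathsf q(D\mathsf g-\mathsf t_D)$ is nonnegative on $[0,\infty)$. It is convex because $U$ is concave, and it vanishes only at $D=1/b$. Its unique minimizer on $[D_-,D_+]$ is therefore $D_*$. Thus every feasible point with $u=v$, $D\in[D_-,D_+]$ and $(a,D)\ne(a_*,D_*)$ has $\mathcal I>\mathcal I_*$.

*Step 2: a lower bound on $Z_n$.* For any fixed $T>0$, rescaling $\mu$ gives
$$
\Pi(nd^2\le4/L^2\mid a,D)\ge\exp\{-2\tau n(M/T)^{1/D}\}\,P_{Tg_0}(H\le1/L).\tag{13}
$$
If $bD_-<1$, take a point $(a,D)$ of the prior support near $(a_*,D_*)$, with $0<D<\min(1,1/b)$ and $a>\alpha D$. Along any $(a_n,D_n)\to(a,D)$, use $T=(nL^{-5/2})^{D_n}$. The exponential in (13) is then at least $e^{-CL^{5/2}}$.

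If instead $\tau=0$ and $bD_->1$, take $(a,D)=(a_*,D_*)$ and $T=n^u$, with $u$ slightly below $U(D_*)$.

In both cases Lemma 6 applies along every such sequence, hence uniformly over shrinking neighborhoods of $(a,D)$. Let these shrink slowly enough to have prior probability at least $1/n$. Lemma 1b and the continuity of $\mathcal I$ show that, for every $\epsilon>0$, with high probability
$$
Z_n\ge\exp\{-(\mathcal I_*+\epsilon)L^3\}.\tag{14}
$$
By Lemma 1a, the posterior concentrates on $\{nd^2\le L^5\}$.

*Step 3: other hyperparameters.* Let $\mathcal A$ be the complement of an open neighborhood of $(a_*,D_*)$. By (P) and (5), on $\mathcal E_n$ the events $D<e^{-L^4}$ and $T\notin[e^{-L^4},n^3]$ have prior probability at most $Ce^{-cL^4}$. Hence (6) gives
$$
\Pi\{(a,D)\in\mathcal A,\ nd^2\le L^5\}\le Ce^{-cL^4}+n^2\sup D^{-1}P_{Tg_a}(H\le L^3),\tag{15}
$$
where the supremum is over the remaining values of $(a,D,T)$.

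Take a sequence attaining half the supremum, and put $u_n=\log(a_nT_n)/L$. Every subsequence has a further subsequence along which $(u_n,a_n,D_n)$ converges in the extended sense. There are three possibilities.

- If $a_n\to\infty$ or $u_n\to-\infty$, apply Lemma 4 on a compact subinterval of $(0,1/\alpha)$, with $\mathsf s$ an arbitrarily large constant.
- If the limit is finite and infeasible, apply Lemma 3 with $\gamma=0$.
- If the limit is feasible, apply Lemma 4 with $\mathsf s=D\mathsf g-\mathsf t$, and let $\mathcal K$ exhaust $\{\mathsf q>0\}\setminus\{0\}$. This gives the exponent $\mathcal I>\mathcal I_*$.

In the last case we must check that $\mathsf s>0$ on $\mathcal K$ when $D=1$. Then $D_+=1$, so $b\ne1$. On each side of zero, $\mathsf s$ is affine and nonnegative, and on the left it is nonconstant. On the right it vanishes identically only if $u=1$ and $a=\alpha$. Feasibility would then force $b<1$ and $(a,D)=(a_*,D_*)$, which is excluded.

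It follows that the left side of (15) is at most $\exp\{-(\mathcal I_*+c)L^3\}$ for some $c>0$. By (14) and Lemma 1c, the posterior of $(a,D)$ concentrates at $(a_*,D_*)$. Since $D_*>0$ and $a_*/D_*=\kappa\alpha$, this proves Theorem 1 in the present case.

If $D_*<1$, the same argument without the restriction to $\mathcal A$ gives $\Pi(nd^2\le L^5)\le\exp[-\{\mathcal I_*+o(1)\}L^3]$. Together with (14) and parts a) and c) of Lemma 1, this proves Theorem 2a. ∎

**Proof of Theorems 1 and 2 when $\tau>0$ and $bD_->1$.**

Let $\gamma$ be as in Theorem 2b, and put
$$
u_*=D_-(1-\gamma)=\gamma+(1-\gamma)U(D_-).
$$
Write $T=n^u$, and define
$$
\Lambda(\nu)=e^{n-|\nu|}\prod_i\frac{k*\nu}{nf_*}(X_i),\qquad
\mathcal W(a,D,T)=\int\Lambda(\nu)\,e^{-\tau(M/T)^{1/D}|\nu|}\,P_{Tg_a}(d\nu).
$$
The function $\Lambda$ is log-concave, and $\Lambda(\nu_*)=1$. We work on the event of Lemma 1a, where $\Lambda(\nu)\le R_n(\nu/|\nu|)\le e^{L^4}$. By (6),
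$$
Z_n=\frac{n^ne^{-n}}{\Gamma(n)}\int e^{M\tau^D}\,\mathcal W(a,D,T)\,\frac{dT}{DT}\,\Pi(da,dD),\tag{16}
$$
and the integrand is the unnormalized posterior of $(a,D,T)$. Fix $\epsilon>0$ small enough that $A'=[a_*+\epsilon/3,a_*+\epsilon/2]$ has positive prior probability.

*Step 1: a lower bound on $Z_n$.* Let $\zeta=\nu_*+n^{\mathsf e_\gamma(\theta/L)}1_\Omega\,d\theta$. For $w\ge0$, both $w-\log(1+w)$ and $\log^2(1+w)$ are at most $\min(w,w^2)$. So by Lemma 2b, the absolute mean and the variance of $\log\Lambda(\zeta)$ are at most $n^{\gamma+o(1)}$. Hence $\log\Lambda(\zeta)\ge-n^{\gamma+o(1)}$ with high probability.

For small $\delta>0$, take $a\in A'$, $D\in[D_-,D_-+\delta]$ and $u\in[u_*-2\delta,u_*-\delta]$. Then (8) holds with a margin. This gives (12) for $t=Tg_a$ and $J=\lceil n^\gamma\rceil$. Also $nT^{-1/D}\le n^{\gamma+O(\delta)}$. Lemma 7 and (16), with $\delta$ arbitrary, now yield
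$$
Z_n\ge\exp(-n^{\gamma+o(1)})\quad\text{with high probability}.\tag{17}
$$

*Step 2: locating $u$ and $D$.* By (17) and Lemma 1a, the posterior concentrates on $\mathcal E_n\cap\{H^2\le n^{\gamma+o(1)}\}$. On $\mathcal E_n$, the event $T\notin[1,n^3]$ has prior probability at most $Ce^{-cn}$, by (5) and the exponential factor in the density of $\mu$. We may therefore restrict $(u,a,D)$ to a compact set.

Near a point with $1-u/D>\gamma$, the second factor in (6) is at most $\exp(-n^{\gamma+c})$ on $\mathcal E_n$. Along a sequence tending to a point that violates (8), Lemma 3 gives a bound of the same form. By compactness and Lemma 1c, the posterior concentrates near the points satisfying
$$
u\ge D(1-\gamma),\qquad\frac{u-\gamma}{1-\gamma}\le\min\{U(D),a/\alpha\}.\tag{18}
$$
These inequalities imply $D-U(D)\le\gamma/(1-\gamma)$. The convex function $D-U(D)$ is zero on $[0,1/b]$ and positive afterwards, so it is strictly increasing on $[D_-,1]$. Thus (18) forces $D=D_-$, $u=u_*$ and $a\ge a_*$.

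If $\gamma$ is replaced by any $\gamma'\in(0,\gamma)$, then (18) has no solution. The same bounds then give $\Pi(nd^2\le n^{\gamma'})\le\exp(-n^{\gamma'})$. Together with Lemma 1 and (17), this proves Theorem 2b.

*Step 3: excluding $a\ge a_*+\epsilon$.* Take such an $a$ and any $a'\in A'$. Since $a$ is bounded and $a'/a$ is bounded away from one, there are constants $\rho>1$, $\beta\in(0,1)$ and $\theta_0<0$ such that
$$
\rho g_{a'}(\theta)\le(1-\beta)g_a(\theta)\qquad\text{for }\theta\le\theta_0 .
$$
Write $\rho Tg_{a'}=t_1+t_2$, where $t_2$ equals $\rho Tg_{a'}$ on $(\theta_0,\infty)$ and $\rho Tg_{a'}/n$ elsewhere. Then $t_1\le(1-\beta)^DTg_a$. So $\nu\sim P_{Tg_a}$ admits a decomposition
$$
(1-\beta)\nu=\nu_1+\nu_3,\qquad\nu_1\sim P_{t_1},\quad\nu_3\ge0 .
$$
Take an independent $\nu_2\sim P_{t_2}$. Then $\nu'=\nu_1+\nu_2$ has control $\rho Tg_{a'}$.

We have $U(D_-)<\min(D_-,a'/\alpha)$, uniformly over $a'\in A'$. Hence there are $0<\gamma'<\gamma''<\gamma$ and a neighborhood $\mathcal V$ of $(u_*,D_-)$ on which
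$$
\frac{u-\gamma'}{1-\gamma'}\le\min(D,a'/\alpha)-c,\qquad1-u/D\ge\gamma''.
$$
For $(u,D)\in\mathcal V$, condition on $(\nu_1,\nu_3)$ with $\nu\in\mathcal E_n$. Apply Lemma 7 to $\nu_2$, with $J=\lceil n^{\gamma'}\rceil$ and $\zeta=\nu_3+\beta\nu_*$. On windows meeting $(\theta_0,\infty)$, condition (12) follows from (4) and the first inequality above. On the other windows it holds because $t_2\le1$.

So, with conditional probability at least $e^{-CJL^3}$,
$$
k*\nu'\ge k*\{(1-\beta)\nu+\beta\nu_*\}\ \text{ on }\Omega_0,\qquad|\nu'|\le(1-\beta)|\nu|+\beta n+CJL .
$$
On this event, log-concavity gives
$$
\Lambda(\nu')\ge e^{-CJL}\Lambda(\nu)^{1-\beta}\ge e^{-CJL-L^4}\Lambda(\nu).
$$
Moreover $|\nu'|\le\{1+o(1)\}|\nu|$, so
$$
T^{-1/D}|\nu|-(\rho T)^{-1/D}|\nu'|\ge cn^{\gamma''}.
$$
Let $\mathcal W_0$ be the integral defining $\mathcal W$, restricted to $\mathcal E_n$. Since $\gamma''>\gamma'$, we obtain
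$$
\mathcal W(a',D,\rho T)\ge\exp(cn^{\gamma''})\,\mathcal W_0(a,D,T).
$$
Integrate this as in (16), over $a\ge a_*+\epsilon$, $a'\in A'$ and $(u,D)\in\mathcal V$. The measure $dT/T$ is invariant under $T\mapsto\rho T$, and $a$ and $D$ are independent a priori. So the posterior probability of $\{a\ge a_*+\epsilon,\ (u,D)\in\mathcal V\}\cap\mathcal E_n$ is at most $\exp(-cn^{\gamma''})/\Pi(a\in A')$.

Together with Step 2, this shows that the posterior of $(a,D)$ concentrates at $(a_*,D_-)$, and Theorem 1 follows. ∎

**Proof of Theorem 3.** Under (3), the control $Tg_0$ has the form in Lemma 6, with
$$
n^u=(1-\omega)aT,\qquad n^v=\omega T .
$$
Now $u$ and $v$ vary separately. By (2), for each $D$ the cost is minimized at $u=D$, $v=U(D)$, $a=\alpha D$. Every feasible point with $a\ne\alpha D$ has strictly larger cost, because its $\mathsf t$ is strictly below $D\mathsf g$ on $(0,1/\alpha)$. Let $\mathcal I_0$ be the minimum over $D\in[D_-,D_+]$, attained at $D_0$.

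Take $a$ slightly above $\alpha D_0$ and $v$ slightly below $U(D_0)$. Along $(a_n,D_n)\to(a,D_0)$, use $T=(nL^{-5/2})^{D_n}$ and $\omega\in[n^{v-D_0},2n^{v-D_0}]$. This range of $\omega$ has prior probability $e^{-O(L)}$. Lemma 6, (13) and Lemma 1b therefore give (14) with $\mathcal I_0$ in place of $\mathcal I_*$. In particular, the posterior concentrates on $\{nd^2\le L^5\}$.

Next apply (15) with $g_0$ in place of $g_a$, with $\mathcal A=\{|a/D-\alpha|\ge\epsilon\}$, and with the supremum also taken over $\omega$. Pass to subsequences along which $(u_n,v_n,a_n,D_n)$ converges. The three possibilities following (15) are handled as before, and $D=1$ cannot occur. If $v_n\to-\infty$, use $v=U(D)$, which is allowed because Lemma 4 needs only an upper bound on the control.

Thus $\Pi\{(a,D)\in\mathcal A,\ nd^2\le L^5\}\le\exp\{-(\mathcal I_0+c)L^3\}$ for some $c>0$. Lemma 1c and $\alpha(F)=a/D$ complete the proof. ∎
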